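\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Fb}{\overline F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ka}{\kappa_\alpha}

\begin{document}
\title[The price of feedback in Breiman's lemma]{The price of feedback in Breiman's lemma for sequences of random length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tillier and Wintenberger extended Breiman's lemma to the product $AX$ of a matrix $A$ of random size $N\times N$ and a regularly varying sequence $X$ independent of its entries. We let each column of $A$ depend on the earlier terms of $X$ and determine the extra moment of $N$ that this requires. Suppose that $X$ is i.i.d.\ and non-negative with tail index $\alpha>1$, that $A$ is non-negative and that the norm is monotone. Let $b(A)$ be the conditional mean norm of the image under $A$ of an independent Pareto sequence. We prove that the tail formula and the spectral measure are unchanged if $\E[(1+b(A))^{\alpha+\epsilon}N^{\kappa+\epsilon}]<\infty$ for some $\epsilon>0$, with $\kappa=(\alpha-1)/(\alpha+1)$. We construct a monotone norm for which no smaller $\kappa$ suffices: even the tail index can be lost. In contrast, $\kappa=0$ suffices when $A$ is independent of $X$ or when the norm is symmetric. We apply the results to stopped sequences and to ruin probabilities.
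\end{abstract}
\maketitle

\section{Introduction}

In many risk models a random number of heavy-tailed claims is spread over dates, accounts or locations, and the risk is a norm of the resulting vector of exposures. The allocation of a claim need not be fixed in advance, since an insurer may revise it after each loss. Even so, each claim remains independent of its own allocation. One therefore expects a large exposure to be caused by one large claim, as it is without feedback.

The model without feedback was studied by Tillier and Wintenberger \cite{TW}. They consider $AX$, where $A$ is a random matrix of random size $N\times N$ with columns $A_j$. The claims $X_j$ are identically distributed, regularly varying with index $\alpha$, asymptotically independent, and independent of $N$ and of the entries of $A$. For every norm between $\|\cdot\|_\infty$ and $\|\cdot\|_1$ they obtain the following extension of Breiman's lemma \cite{Breiman}:
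\begin{equation}\label{B}
\lim_{x\to\infty}\frac{\P(\|AX\|>x)}{\P(X_1>x)}=\E\Big[\sum_{j=1}^N\|A_j\|^\alpha\Big].
\end{equation}
Their moment assumptions, in which $\|A\|$ is the operator norm, are
\begin{equation}\label{TWmom}
\E[N^{2+\alpha+\epsilon}]<\infty,\qquad \E[\|A\|^{\alpha+\epsilon}N^{1+\alpha+\epsilon}]<\infty .
\end{equation}

Our objective is to find how far the moment assumptions and the independence of $A$ and $X$ can be relaxed together. We take i.i.d.\ non-negative claims with $\alpha>1$, non-negative matrices and monotone norms. We only ask that $A$ be \emph{predictable}: the column $A_j$ is chosen before $X_j$ is revealed. The size of $A$ is measured by $b(A)$, the mean of $\|AZ\|$ over an independent Pareto sequence $Z$. Without feedback, a moment of $b(A)$ of order about $\alpha$ is essentially what \eqref{B} requires. With feedback an additional power of $N$ is needed, and we show that its optimal exponent over all monotone norms is
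\[
\ka=\frac{\alpha-1}{\alpha+1}.
\]
Theorem \ref{upper} proves \eqref{B} with this exponent, under a condition weaker than \eqref{TWmom}. For each smaller exponent, Theorem \ref{lower} gives a predictable matrix for which the tail of $\|AX\|$ is polynomially heavier than that of the claims. The same matrix satisfies \eqref{B} when it is applied to an independent copy of the claims.

The closest earlier result is that of Hult and Samorodnitsky \cite{HS}, who treat series with predictable matrix coefficients in a fixed finite dimension. There all norms are equivalent and the present question does not arise. For scalar weights independent of the claims, nearly optimal conditions are due to Olvera-Cravioto \cite{OC}.

Comparing $AX$ with $AZ$ is a decoupling problem. Decoupling inequalities fail in $c_0$ by an example of Garling \cite{Garling}; see also \cite{CV}. From that example we take the idea of a norm that follows the branches of a tree. Here the tree has to fit into polynomially many coordinates, because $A$ is square. Kesselheim, Molinaro and Singla \cite{KMS} prove a decoupling inequality for non-negative vectors which loses only logarithms of the dimension for symmetric norms. The symmetric case of Proposition \ref{key} is close to theirs. For general monotone norms, Li, Liu and Zhang \cite{LLZ} prove a polylogarithmic bound for stochastic probing, where each step affects one coordinate; see \cite{RS} for a lower bound. The idea of a backward greedy selection followed by a union bound over its outcomes, used in Lemma \ref{greedy}, comes from \cite{LLZ}. We prove a version for whole columns, with a thinned comparison sequence. The thinning is needed to reach $\ka$.

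Section 2 contains the assumptions and Section 3 the main results. Two applications are given in Section 4, and the proofs of the main results in Section 5.

\section{Framework and assumptions}

\subsection{Regular variation in $c_{\|\cdot\|}$}
Let $c_{00}$ be the space of finitely supported real sequences, with canonical basis $(e_i)$, and let $c_{\|\cdot\|}$ be its completion for a norm $\|\cdot\|$. Following \cite{TW}, a random element $Y$ of $c_{\|\cdot\|}$ is regularly varying if $\|Y\|$ has a regularly varying tail and the law of $Y/\|Y\|$ given $\|Y\|>x$ converges weakly as $x\to\infty$. The limit is the spectral measure.

Inequalities between vectors or matrices are entrywise. A norm is \emph{monotone} if $|u|\le|v|$ implies $\|u\|\le\|v\|$. It is \emph{symmetric} if it is also invariant under permutations of the coordinates. We write $[n]=\{1,\dots,n\}$ and $\alpha'=\alpha/(\alpha-1)$. The vector of ones is $\one$, and $\one_I$ is the indicator of $I$.

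Let $Z=(Z_j)$ be i.i.d.\ with $\P(Z_j>z)=z^{-\alpha}$ for $z\ge1$. For a deterministic matrix $M\ge0$ with finitely many non-zero entries, put
\[
b(M)=\E\|MZ\|.
\]
For a random matrix $A$, the random variable $b(A)$ is this function evaluated at $A$.

\subsection{Assumptions}
We fix $\alpha>1$ and a filtration $(\F_j)_{j\ge0}$. A sequence, or the sequence of columns of a matrix, is \emph{predictable} if its $j$-th term is $\F_{j-1}$-measurable.
\begin{itemize}
\item[\textbf{(A1)}] \textbf{Claims:} $X_j\ge0$ is $\F_j$-measurable and independent of $\F_{j-1}$. Its survival function $\Fb$ does not depend on $j$ and is regularly varying with index $-\alpha$.
\item[\textbf{(A2)}] \textbf{Norm:} $\|\cdot\|$ is monotone and $\|e_i\|=1$ for all $i$.
\item[\textbf{(A3)}] \textbf{Matrix:} $A=(a_{i,j})_{i,j\ge1}$ is non-negative and predictable. There is a random integer $N\ge1$ such that $a_{i,j}=0$ whenever $\max(i,j)>N$.
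\item[\textbf{(M$_\kappa$)}] \textbf{Moments:} $\E[(1+b(A))^{\alpha+\epsilon}N^{\kappa+\epsilon}]<\infty$ for some $\epsilon>0$.
\end{itemize}

Assumption (A2) is in force throughout. It implies $\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1$. Our assumptions on the claims and on the norm are stronger than those of \cite{TW}, but both $A$ and $N$ may now depend on the claims. Since $b(A)\le\alpha'N\|A\|$ and $\ka<1$, condition \eqref{TWmom} implies (M$_{\ka}$).

The function $b$ is non-decreasing in the entries and has the following properties.

\begin{lemma}\label{scale}
Let $M\ge0$ be deterministic and let $\xi'_j$ be i.i.d.\ Bernoulli variables with mean $\delta \in (0,1]$. Then
\[
\|M\one\|\le b(M),\qquad \E\|M\xi'\|\le\delta^{1/\alpha}b(M),\qquad \sum_j\|M_j\|^\alpha\le(2b(M))^\alpha .
\]
\end{lemma}
\begin{proof}
The first bound follows from $Z_j\ge1$. For the second, take $\xi'_j=\one_{\{Z_j\ge\delta^{-1/\alpha}\}}\le\delta^{1/\alpha}Z_j$. For the third, let $s^\alpha=\sum_j\|M_j\|^\alpha>0$. The independent events $\{\|M_j\|Z_j\ge s\}$ have probabilities adding up to $1$. Hence $\P(\|MZ\|\ge s)\ge1-e^{-1}>1/2$.
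\end{proof}

We shall use Hoffmann-J\o rgensen's inequality: for independent random vectors $Y_1,\dots,Y_n$ and $p>1$,
\begin{equation}\label{HJ}
\E\Big\|\sum_jY_j\Big\|^p\le K_p\Big(\Big(\E\Big\|\sum_jY_j\Big\|\Big)^p+\E\max_j\|Y_j\|^p\Big),
\end{equation}
where $K_p$ depends only on $p$. See \cite[Theorem 6.20]{LT} for centred vectors; the general case follows by centring.

This inequality shows that $b(A)$ is the right scale. Fix $1<p<\alpha$. By Lemma \ref{scale}, $\P(\max_j\|M_j\|Z_j>t)\le(2b(M)/t)^\alpha$, so \eqref{HJ} bounds $\E\|MZ\|^p$ by a constant times $b(M)^p$. The Paley--Zygmund inequality then gives $c>0$ such that, for $A$ independent of $Z$,
\[
\P(\|AZ\|>x)\ge c\,\P(b(A)>2x).
\]
Thus, for Pareto claims without feedback, a finite limit in \eqref{B} already forces $\E[b(A)^p]<\infty$ for every $0<p<\alpha$.

\section{Regular variation of products with a predictable matrix}

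\subsection{A moment inequality}
The main step concerns indicators of exceedances. For $n\ge2$ and $0<\delta\le1$, call $(M,\xi)$ an \emph{$(n,\delta)$-system} if
\begin{itemize}
\item $M$ is a non-negative predictable $n\times n$ matrix with $b(M)\le1$;
\item $\xi_j\in\{0,1\}$ is $\F_j$-measurable and $\P(\xi_j=1\mid\F_{j-1})=\delta$ for $j\le n$.
\end{itemize}

\begin{proposition}\label{key}
There is a constant $K$, depending only on $\alpha$, such that every $(n,\delta)$-system satisfies
\begin{equation}\label{keyineq}
\E\|M\xi\|^\alpha\le K\,\delta\,n^{\ka}(\log 2n)^K .
\end{equation}
The factor $n^{\ka}$ can be omitted if $M$ is $\F_0$-measurable or if the norm is symmetric. It can be replaced by $D^{\alpha-1}$ if no column of $M$ has more than $D$ non-zero entries, where $D\ge1$ is deterministic.
\end{proposition}

The proof is in Section 5. For comparison, Lemma \ref{scale} and the triangle inequality give $\E\|M\xi\|^\alpha\le\E\|M\xi\|\le2\delta n^{(\alpha-1)/\alpha}$ for any number of rows. The smaller exponent $\ka$ uses the fact that there are only $n$ rows.

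\subsection{Breiman's lemma with feedback}

\begin{theorem}\label{upper}
Assume \textup{(A1)--(A3)} and \textup{(M$_{\ka}$)}. Then \eqref{B} holds with a finite limit. If moreover $\P(A\ne0)>0$, then $AX$ is regularly varying in $c_{\|\cdot\|}$ with spectral measure
\begin{equation}\label{spec}
\frac{\E\big[\sum_{j:A_j\ne0}\|A_j\|^\alpha\one_{\{A_j/\|A_j\|\in\,\cdot\,\}}\big]}{\E\big[\sum_j\|A_j\|^\alpha\big]}.
\end{equation}
Condition \textup{(M$_{\ka}$)} can be replaced by \textup{(M$_0$)} in each of the following cases:
\begin{itemize}
\item[(i)] $A$ is independent of the claims;
\item[(ii)] the norm is symmetric;
\item[(iii)] the number of non-zero entries per column is bounded by a constant.
\end{itemize}
\end{theorem}

\subsection{Optimality of the exponent}

\begin{theorem}\label{lower}
For every $\alpha>1$ there is a norm satisfying \textup{(A2)} with the following property. Let $0\le\kappa<\ka$, and let $F$ be any distribution on $[0,\infty)$ whose tail is regularly varying with index $-\alpha$. Then there are claims with law $F$, a matrix $A$ and a length $N$ satisfying \textup{(A1)}, \textup{(A3)} and \textup{(M$_\kappa$)} such that:
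\begin{itemize}
\item[(a)] $N$ is independent of the claims and $\E[N^{4\alpha}]<\infty$;
\item[(b)] for some $\beta<\alpha$, $\P(\|AX\|>x)\ge x^{-\beta}$ for all large $x$;
\item[(c)] if $X'$ is a copy of $X$ independent of $(A,N)$, then $AX'$ satisfies \eqref{B} with a finite positive limit.
\end{itemize}
\end{theorem}

Both theorems are proved in Section 5. By (a), the length in Theorem \ref{lower} satisfies the first condition in \eqref{TWmom}. By (b), the ratio in \eqref{B} tends to infinity, and by (c) this is due to the feedback alone.

The exponent $\ka$ is thus optimal for the class of monotone norms as a whole. We do not determine the exponent of each individual norm, nor the optimal exponent for signed matrices or non-monotone norms.

\section{Applications}

\subsection{Stopped sequences}
Put $b_n=\E\|(Z_1,\dots,Z_n)\|$.

\begin{corollary}
Assume \textup{(A1)--(A2)}. Let $N\ge1$ be a finite stopping time with $\E[b_N^{\alpha+\epsilon}]<\infty$ for some $\epsilon>0$. Then $X(N)=(X_1,\dots,X_N,0,\dots)$ is regularly varying, $\P(\|X(N)\|>x)\sim\E[N]\Fb(x)$, and the spectral measure gives mass $\P(N\ge j)/\E[N]$ to $e_j$.
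\end{corollary}
\begin{proof}
Take $A_j=e_j\one_{\{N\ge j\}}$, so that $b(A)=b_N\ge1$. Lemma \ref{scale} gives $N\le(2b_N)^\alpha$. Hence (M$_0$) holds and case (iii) of Theorem \ref{upper} applies.
\end{proof}

This is the spectral measure found in \cite{TW} for an independent length. For the $\ell^q$ norm we have $b_n\le(n\E Z_1^p)^{1/p}$ whenever $1\le p\le q$ and $p<\alpha$. A moment of $N$ of any order above $\max(1,\alpha/q)$ is then enough. For $q=1$ the tail asymptotics also follow from \cite[Corollary 3.2]{HS}.

\subsection{Ruin probability}
Let $g_1,g_2,\dots$ be fixed continuous non-negative functions on $[0,T]$, each with maximum $1$. Consider a process of shot noise type whose shock functions are combinations of these profiles, chosen in the light of past claims:
\[
Y(t)=\sum_{j=1}^NX_jh_j(t),\qquad h_j=\sum_{i=1}^Na_{i,j}g_i .
\]
The norm $\|u\|=\sup_t\sum_i|u_i|g_i(t)$ satisfies (A2), and $\sup_tY(t)=\|AX\|$.

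\begin{corollary}
Under \textup{(A1)}, \textup{(A3)} and \textup{(M$_{\ka}$)} for this norm,
\[
\lim_{x\to\infty}\frac{\P(\sup_{t\le T}Y(t)>x)}{\Fb(x)}=\E\Big[\sum_{j=1}^N\sup_{t\le T}h_j(t)^\alpha\Big].
\]
There are profiles for which $\ka$ cannot be replaced by a smaller exponent.
\end{corollary}
\begin{proof}
The limit is given by Theorem \ref{upper}. The norm constructed for Theorem \ref{lower} has the form $\sup_k\sum_{i\in I_k}|u_i|$, where each $i$ belongs to finitely many of the sets $I_k$ and to at least one. Choose continuous non-negative bumps $\phi_k$ of height $1$ with disjoint supports. The profiles $g_i=\sum_{k:i\in I_k}\phi_k$ generate that norm.
\end{proof}

\section{Proofs of the main results}

\subsection{Preliminaries}
The letter $K$ denotes constants that may change from line to line. Until Section 5.3 they depend only on $\alpha$, and $\xi$ is as in the definition of an $(n,\delta)$-system.

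Let $\chi_1,\dots,\chi_n\in\{0,1\}$ be predictable, and put $\zeta=\sum_j\chi_j\xi_j$ and $m=\sum_j\chi_j$. Since $\E[2^{\chi_j\xi_j}\mid\F_{j-1}]=1+\delta\chi_j\le e^{\delta\chi_j}$, we have
\begin{equation}\label{count}
\E[2^\zeta e^{-\delta m}]\le1,\qquad\text{and hence}\qquad\P(\zeta>2\delta m+t)\le2^{-t}.
\end{equation}
If $m\le m_0$ for a constant $m_0\le1/\delta$, then also
\begin{equation}\label{few}
\E[\zeta^\alpha]\le K\,\E[2^\zeta-1]\le K(e^{\delta m_0}-1)\le K\delta m_0 .
\end{equation}

The next lemma compares a predictable sum with a thinned sum driven by independent variables. The symbol $\E'$ denotes expectation over $\xi'$ alone.

\begin{lemma}\label{greedy}
Let $\mathcal S$ be a finite set and let $\lambda\ge1$ satisfy $n|\mathcal S|\le e^\lambda$. Let $\mathcal I$ be a non-empty family of subsets of $\mathcal S$, and put $f(y)=\max_{I\in\mathcal I}\sum_{v\in I}y_v$ for $y\in\mathbb Z_+^{\mathcal S}$. Let $V_1,\dots,V_n$ be predictable, each equal to $0$ or to a coordinate vector of $\mathbb Z^{\mathcal S}$. Let $\xi'_j$ be i.i.d.\ Bernoulli variables with mean $\delta/\lambda$, independent of $\F_n$. Then
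\[
\Delta=f\Big(\sum_jV_j\xi_j\Big)-4\lambda\,\E'f\Big(\sum_jV_j\xi'_j\Big)
\qquad\text{satisfies}\qquad\E[2^\Delta]\le e .
\]
\end{lemma}
\begin{proof}
Let $L=\lceil3\lambda\rceil$, so that $L\le4\lambda$ and $2^L\ge e^{2\lambda}$. Put $\Sigma_j=\sum_{i\le j}V_i\xi_i$. Starting from $W_n=0$, define for $j=n,n-1,\dots,1$
\[
y_j=\Sigma_{j-1}+LW_j,\qquad \chi_j=f(y_j+V_j)-f(y_j),\qquad W_{j-1}=W_j+\chi_j\xi'_jV_j .
\]
Then $\chi_j\in\{0,1\}$. If $\chi_j=1$, a set that is optimal for $y_j+V_j$ contains the coordinate of $V_j$, and so $f(y_j+LV_j)=f(y_j)+L$. Therefore
\[
f(\Sigma_j+LW_j)=f(y_j)+\chi_j\xi_j,\qquad f(\Sigma_{j-1}+LW_{j-1})=f(y_j)+L\chi_j\xi'_j .
\]
Put $\zeta=\sum_j\chi_j\xi_j$, $k=\sum_j\chi_j\xi'_j$ and $m=\sum_j\chi_j$. Subtracting and summing over $j$ gives $f(\Sigma_n)-Lf(W_0)=\zeta-Lk$. Since $W_0\le\sum_jV_j\xi'_j$, it follows that
\begin{equation}\label{tele}
\Delta\le\E'[\zeta-Lk].
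\end{equation}

The $\chi_j$ are not predictable, because they depend on the record $\rho=(\chi_j\xi'_jV_j)_{j\le n}$. This record has exactly $k$ non-zero terms. For a deterministic candidate $r=(r_j)$, define $\chi^r_j$ in the same way as $\chi_j$, with $W_j$ replaced by $\sum_{i>j}r_i$. The $\chi_j^r$ are predictable, so \eqref{count} applies to them, and they equal the $\chi_j$ on $\{\rho=r\}$. The number of candidates with $s$ non-zero terms is $\binom ns|\mathcal S|^s\le e^{\lambda s}/s!$. Summing over all candidates, we obtain
\[
\E\,\E'\big[2^\zeta e^{-\delta m-\lambda k}\big]\le\sum_{s\ge0}\frac1{s!}=e .
\]
Now $\chi_j$ depends on $\xi'$ only through $\xi'_{j+1},\dots,\xi'_n$. Hence $\lambda\E'k=\delta\E'm$. Jensen's inequality for $\E'$ gives $\E[2^{\E'\zeta}e^{-2\lambda\E'k}]\le e$. Together with $2^L\ge e^{2\lambda}$ and \eqref{tele}, this proves the lemma.
\end{proof}

It follows that feedback has a limited effect when there are few possible columns.

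\begin{lemma}\label{menu}
Let $(M,\xi)$ be an $(n,\delta)$-system. Suppose that the non-zero columns of $M$ belong to a deterministic finite set $\mathcal S$ of non-negative vectors of norm at most $\nu$. If $\lambda\ge1$ and $n|\mathcal S|\le e^\lambda$, then
\[
\E\|M\xi\|^\alpha\le K(\log2n)^\alpha\,(\lambda^{\alpha-1}\delta+\nu^\alpha).
\]
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the non-negative part of the dual unit ball. By monotonicity, $\|u\|=\max_{w\in\mathcal W}\langle w,u\rangle$ for $u\ge0$. For $t=\nu2^{-i}$ with $0\le i\le\lceil\log_2n\rceil$, let $f_t$ be the function of Lemma \ref{greedy} associated with the sets
\[
\{v\in\mathcal S:\langle w,v\rangle\ge t\},\qquad w\in\mathcal W.
\]
If $y\in\mathbb Z_+^{\mathcal S}$ has total mass at most $n$, then
\[
\max_t\,tf_t(y)\le\Big\|\sum_{v\in\mathcal S}y_vv\Big\|\le\nu+2\sum_ttf_t(y).
\]
Indeed, for fixed $w$, the terms with $\langle w,v\rangle<\nu/n$ contribute at most $\nu$, and every other value $\langle w,v\rangle$ lies in some interval $[t,2t)$.

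Let $V_j$ be the coordinate vector indexed by $M_j$, or $0$ if $M_j=0$. By Lemma \ref{scale},
\[
t\,\E'f_t\Big(\sum_jV_j\xi'_j\Big)\le\E'\|M\xi'\|\le(\delta/\lambda)^{1/\alpha}.
\]
By Lemma \ref{greedy}, the $L^\alpha$ norm of $tf_t(\sum_jV_j\xi_j)$ is therefore at most $4\lambda(\delta/\lambda)^{1/\alpha}+Kt$. It remains to sum over $t$.
\end{proof}

\subsection{Proof of Proposition \ref{key}}
If $M$ is $\F_0$-measurable, apply \eqref{HJ} conditionally on $\F_0$. With Lemma \ref{scale} this gives $\E\|M\xi\|^\alpha\le K\delta$. We turn to the other assertions, and write $\lesssim$ for inequalities that hold up to a factor $K(\log2n)^K$.

\medskip\noindent\emph{Step 1: reduction to homogeneous pieces.}
Since $\|M\one\|\le1$, all entries and all column norms of $M$ are at most $1$. Let $M^0$ retain the entries not exceeding $n^{-2}$. Its columns have norm at most $1/n$, so $\E\|M^0\xi\|^\alpha\le\delta$.

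Let $a,d,B,\nu$ be integer powers of $2$ with $n^{-2}/2\le a\le\nu\le1$ and $1\le d,B\le n$. We define a $0$--$1$ matrix $G$ in three stages.
\begin{enumerate}
\item Put a one at each entry of $M-M^0$ that lies in $[a,2a)$.
\item Number the ones of each row from left to right, and keep those numbered $d,\dots,2d-1$.
\item Of the resulting columns $v$, keep those whose number of ones lies in $[B,2B)$ and which satisfy $\nu/2<a\|v\|\le\nu$. Replace the other columns by $0$.
\end{enumerate}
Each stage preserves predictability. There are at most $K(\log2n)^4$ pieces $aG$, and $M\le M^0+2\sum aG$. It is thus enough to bound $\E[U^\alpha]$ for one piece, where $U=a\|G\xi\|$.

As $aG\le M$, we have $b(aG)\le1$ and $U\le1$. Each row of $G$ has at most $d$ ones. If $I$ is the set of non-zero rows of $G$, then $ad\one_I\le M\one$, whence
\begin{equation}\label{rows}
a\|\one_I\|\le1/d .
\end{equation}
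Let $m$ be the number of non-zero columns of $G$. Counting the ones of $G$ and using the last bound of Lemma \ref{scale}, we get
\[
m\le m_0:=\min\{n,\ nd/B,\ (4/\nu)^\alpha\}.
\]
Finally $U\le\nu\zeta$, where $\zeta$ counts the non-zero columns $j$ with $\xi_j=1$.

\medskip\noindent\emph{Step 2: two cases without loss.}
If $\delta m_0\le1$, then \eqref{few} gives $\E[U^\alpha]\le K\nu^\alpha\delta m_0\le K\delta$. We may therefore assume $\delta m_0>1$, which implies
\begin{equation}\label{small}
\delta>1/n,\qquad\nu<4\delta^{1/\alpha}.
\end{equation}
Let $t=\log_2(2n^2)$. Let $\mathcal E$ be the event that $\zeta\le2\delta m+t$ and that every coordinate of $G\xi$ is at most $2\delta d+t$. By \eqref{count}, $\P(\mathcal E^c)\le(n+1)2^{-t}\le1/n<\delta$. Since $U\le1$, the event $\mathcal E^c$ contributes at most $\delta$ to $\E[U^\alpha]$.

On $\mathcal E$, inequality \eqref{rows} gives $U\le(2\delta d+t)/d$. If $\delta d\ge1$, this yields $U\lesssim\delta$ on $\mathcal E$, and $\E[U^\alpha]\lesssim\delta$. We may thus also assume $\delta d<1$. Then $U\lesssim1/d$ on $\mathcal E$.

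\medskip\noindent\emph{Step 3: two competing bounds.}
Columns with many ones cannot be numerous. Quantitatively,
\[
\E[U]\le\nu\delta m_0\le4\delta m_0^{1/\alpha'}\le4\delta(nd/B)^{1/\alpha'}.
\]
Since $1/\alpha'\le\alpha-1$ and $B\le n$, we obtain
\begin{equation}\label{first}
\E[U^\alpha]\lesssim\delta+d^{1-\alpha}\,\E[U]\lesssim\delta\,(n/B)^{(\alpha-1)/\alpha}.
\end{equation}

Columns with few ones can be chosen in few ways. The non-zero columns of $aG$ have the form $a\one_J$ with $1\le|J|<2B$ and $a\|\one_J\|\le\nu$. There are at most $n^{2B}$ such vectors. Lemma \ref{menu} with $\lambda=(2B+1)\log n$, together with \eqref{small}, gives
\begin{equation}\label{second}
\E[U^\alpha]\lesssim\delta B^{\alpha-1}.
\end{equation}

Use \eqref{second} when $B\le n^{1/(\alpha+1)}$, and \eqref{first} otherwise. In both cases $\E[U^\alpha]\lesssim\delta n^{\ka}$, which proves \eqref{keyineq}. If the columns of $M$ have at most $D$ non-zero entries, only pieces with $B\le D$ occur, and \eqref{second} gives the factor $D^{\alpha-1}$.

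\medskip\noindent\emph{Step 4: symmetric norms.}
We keep the reductions of Step 2. The function $\phi(s)=a\|e_1+\dots+e_{\lceil s\rceil}\|$ is now non-decreasing and subadditive. On $\mathcal E$, the vector $G\xi$ has at most $2B(2\delta m+t)$ non-zero coordinates, each at most $2+t$. Hence $U\lesssim\phi(B\max(1,\delta m))$ on $\mathcal E$. It suffices to show that every non-zero realization of $G$ satisfies
\[
\phi(B\max(1,\delta m))\le K\delta^{1/\alpha}.
\]
If $\delta m\le1$, this follows from $\phi(B)\le\nu$ and \eqref{small}.

If $\delta m>1$, fix $G$ and take i.i.d.\ Bernoulli variables $\xi'_j$ with mean $\delta$. Let $H$ be the number of non-zero coordinates of $G\xi'$. A row with $s\le d<1/\delta$ ones is counted with probability $1-(1-\delta)^s\ge\delta s/2$. Thus $\E'H\ge\delta mB/2$. On the other hand, $\E'H^2\le4B^2(\delta m+\delta^2m^2)\le8(\delta mB)^2$. By the Paley--Zygmund inequality, $H\ge\delta mB/4$ with probability at least $1/128$. Lemma \ref{scale} gives
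\[
\phi(\delta mB)\le4\phi(\delta mB/4)\le512\,\E'\|aG\xi'\|\le512\,\delta^{1/\alpha}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{upper}}
Let $\kappa=\ka$ in general and $\kappa=0$ in cases (i)--(iii). In case (i) we use the filtration $\F_j=\sigma(A,X_1,\dots,X_j)$. Fix $0<\eta<\alpha-1$, to be chosen small below. Constants may now depend on $F$, on $\eta$ and on the bounds in the assumptions. Since $\Fb$ is positive and non-increasing, Potter's bounds \cite[Theorem 1.5.6]{BGT} give
\begin{align}
\Fb(xy)&\le Ky^{-\alpha+\eta}\,\Fb(x), && x\ge1,\ y\ge1/2,\label{P1}\\
\Fb(x/y)&\le Ky^{\alpha+\eta}\,\Fb(x), && x>0,\ y\ge1.\label{P2}
\end{align}

\medskip\noindent\emph{Step 1: a uniform tail bound.}
Let $M\ge0$ be a predictable $n\times n$ matrix with $n\ge2$ and $b(M)\le1$. In case (i) suppose that $M$ is $\F_0$-measurable, and in case (iii) that its columns obey the same bound as those of $A$. We claim that
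\begin{equation}\label{tail}
\P(\|MX\|>x)\le Kn^{\kappa+2\eta}\,\Fb(x)\,\P(M\ne0),\qquad x>0 .
\end{equation}
We first prove this without the last factor. We may assume $x\ge1$. Put $\xi_j(u)=\one_{\{X_j>u\}}$. If $\max_{j\le n}X_j\le nx$, then, since $\|M\one\|\le1$,
\[
\|MX\|\le\frac x2+\int_{x/2}^{nx}\|M\xi(u)\|\,du .
\]
The inequalities of Markov and Minkowski, Proposition \ref{key} and \eqref{P1} give
\[
\P(\|MX\|>x)\le n\Fb(nx)+\frac{Kn^{\kappa+\eta}}{x^\alpha}\Big(\int_{x/2}^{nx}\Fb(u)^{1/\alpha}du\Big)^\alpha\le Kn^{\kappa+2\eta}\Fb(x).
\]
Now let $\tau$ be the index of the first non-zero column of $M$. As $\{\tau=j\}\in\F_{j-1}$, the claims $X_j,X_{j+1},\dots$ satisfy (A1) under $\P(\,\cdot\mid\tau=j)$, for the shifted filtration. Apply the bound just proved to the columns $M_j,\dots,M_n$, completed by zero columns. Summing over $j$ gives \eqref{tail}.

\medskip\noindent\emph{Step 2: approximation by bounded matrices.}
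Let $A^{(j)}$ retain the first $j$ columns of $A$, and let $n_j$ be the least $n\ge1$ such that $A^{(j)}$ is supported in $[n]^2$. Both $n_j\le N$ and $b(A^{(j)})\le b(A)$ are $\F_{j-1}$-measurable. For integers $l,m\ge0$, let $A^{l,m}$ retain the columns $A_j$ for which
\[
2^l\le1+b(A^{(j)})<2^{l+1},\qquad2^m\le n_j<2^{m+1}.
\]
These matrices are predictable and add up to $A$. If $j$ indexes the last non-zero column of $A^{l,m}$, then $A^{l,m}\le A^{(j)}$. So $A^{l,m}$ is supported in $[2^{m+1}]^2$ and $b(A^{l,m})\le2^{l+1}$. By (M$_\kappa$) and Markov's inequality,
\[
\P(A^{l,m}\ne0)\le K2^{-l(\alpha+\epsilon)-m(\kappa+\epsilon)}.
\]
Choose $\eta$ with $\eta(2+\alpha+\eta)\le\epsilon/2$. Applying \eqref{tail} to $2^{-l-1}A^{l,m}$ and then using \eqref{P2}, we get
\[
\P\big(\|A^{l,m}X\|>2^{-\eta(l+m)}x\big)\le K2^{-\epsilon(l+m)/2}\,\Fb(x),\qquad x>0 .
\]
Summing over all $l,m$ shows that $\P(\|AX\|>x)\le K\Fb(x)$. Put $A^{[k]}=\sum_{l+m\le k}A^{l,m}$. Summing over $l+m>k$ gives numbers $s_k\to0$ such that
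\begin{equation}\label{rem}
\P\big(\|AX-A^{[k]}X\|>s_kx\big)\le s_k\Fb(x),\qquad x>0 .
\end{equation}

\medskip\noindent\emph{Step 3: the limit.}
Let $\varphi:c_{\|\cdot\|}\to\mathbb R$ be bounded and Lipschitz, with $\varphi(u)=0$ for $\|u\|\le r$, where $r>0$. We show that
\begin{equation}\label{conv}
\frac{\E\,\varphi(AX/x)}{\Fb(x)}\underset{x\to\infty}{\longrightarrow}\mu_A(\varphi):=\E\sum_j\int_0^\infty\varphi(zA_j)\,\alpha z^{-\alpha-1}dz .
\end{equation}
The $j$-th integral is bounded in absolute value by $\sup|\varphi|\,(\|A_j\|/r)^\alpha$. Moreover $\E\sum_j\|A_j\|^\alpha<\infty$ by Lemma \ref{scale}. So $\mu_A(\varphi)$ is finite, and $\mu_{A^{[k]}}(\varphi)\to\mu_A(\varphi)$ by dominated convergence.

Since $\|A^{[k]}X\|\le\|AX\|$, both $\varphi(AX/x)$ and $\varphi(A^{[k]}X/x)$ vanish unless $\|AX\|>rx$. By \eqref{rem}, for a constant $K$ depending on $\varphi$,
\[
\E\big|\varphi(AX/x)-\varphi(A^{[k]}X/x)\big|\le Ks_k\big(\P(\|AX\|>rx)+\Fb(x)\big)\le Ks_k\Fb(x).
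\]
It is therefore enough to prove \eqref{conv} for $M=A^{[k]}$ with $k$ fixed. This matrix has a deterministic size $n$ and satisfies $\|M\one\|\le h$ for a constant $h$. Let $0<\theta<r/h$ and consider
\[
\Gamma=\varphi(MX/x)-\sum_{j\le n}\varphi(M_jX_j/x).
\]
This variable is bounded, and it vanishes unless $\max_{j\le n}X_j>rx/h$. If only one of $X_1,\dots,X_n$ exceeds $\theta x$, then $|\Gamma|\le\mathrm{Lip}(\varphi)h\theta$. Two of them exceed $\theta x$ with probability $O(\Fb(x)^2)$. Letting $x\to\infty$ and then $\theta\to0$ shows that $\E|\Gamma|=o(\Fb(x))$. Each $M_j$ is bounded and independent of $X_j$. Regular variation and dominated convergence thus give $\sum_j\E\varphi(M_jX_j/x)/\Fb(x)\to\mu_M(\varphi)$, which proves \eqref{conv}.

Finally take $\varphi(u)=\psi(u/\|u\|)g(\|u\|)$, where $\psi\ge0$ is bounded and Lipschitz on the unit sphere. Let $g$ run through Lipschitz approximations of $\one_{(1,\infty)}$ from above and from below. We obtain
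\[
\frac{\E\big[\psi(AX/\|AX\|)\one_{\{\|AX\|>x\}}\big]}{\Fb(x)}\longrightarrow\E\sum_{j:A_j\ne0}\|A_j\|^\alpha\psi(A_j/\|A_j\|).
\]
This gives \eqref{B} and \eqref{spec}.\qed

\subsection{Proof of Theorem \ref{lower}}
The claims will arrive in $R$ rounds of $Q$ claims, and each claim will be copied into $R$ coordinates. Those coordinates depend on the positions of the largest claims of the earlier rounds, in such a way that the norm adds up the maxima of all rounds. For a word $w=(w_1,\dots,w_R)$ over $\mathbb Z_Q=\mathbb Z/Q\mathbb Z$, write $w_{<r}=(w_1,\dots,w_{r-1})$.

\begin{lemma}\label{block}
Let $R\ge2$ be an integer and $Q=\lceil R^{\alpha-1}\rceil$. There are a norm on $\mathbb R^{R^2Q}$ satisfying \textup{(A2)} and $0$--$1$ matrices $M^w$, $w\in\mathbb Z_Q^R$, with $R^2Q$ rows and with columns indexed by $(r,z)\in[R]\times\mathbb Z_Q$, such that for every $w$:
\begin{itemize}
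\item[(1)] column $(r,z)$ of $M^w$ depends on $w$ only through $w_{<r}$;
\item[(2)] $\|M^wx\|\ge R\sum_{r}x_{r,w_r}$ for every $x\ge0$;
\item[(3)] $b(M^w)\le K_0R^2\log R$, where $K_0$ depends only on $\alpha$.
\end{itemize}
\end{lemma}
\begin{proof}
Attach labels $\sigma_1(v),\dots,\sigma_R(v)\in\mathbb Z_Q$, to be chosen below, to each word $v$ of length less than $R$. Index the rows by $(r,s,y)\in[R]\times[R]\times\mathbb Z_Q$, and define
\[
(M^wx)_{r,s,y}=x_{r,\,y-\sigma_s(w_{<r})},\qquad
\|u\|=\max_{p\in\mathbb Z_Q^R}\ \sum_{r,s}\big|u_{r,s,\,p_r+\sigma_s(p_{<r})}\big| .
\]
Every coordinate occurs in at least one of these sums, and at most once in each. So this is a norm satisfying (A2). Property (1) is clear. For $x\ge0$,
\begin{equation}\label{paths}
\|M^wx\|=\max_p\sum_{r,s}x_{r,\,p_r+\sigma_s(p_{<r})-\sigma_s(w_{<r})},
\end{equation}
and the choice $p=w$ gives (2).

To prove (3), take $x=Z$. Put $Z^*=\max_{r,z}Z_{r,z}$ and $\overline Z_r=Q^{-1}\sum_zZ_{r,z}$. Then $\E\overline Z_r=\alpha'$. Integrating the bound $\P(Z^*>t)\le\min(1,RQt^{-\alpha})$ gives $\E Z^*\le\alpha'(RQ)^{1/\alpha}\le2\alpha'R$.

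Fix $p$ and $w$. The rounds $r$ with $p_{<r}=w_{<r}$ form an initial segment, and $p_r=w_r$ in all of them except possibly the last. They contribute at most $R\sum_rZ_{r,w_r}+RZ^*$ to the sum in \eqref{paths}. This bound does not depend on $p$. If $S_{p,w}$ denotes the contribution of the other rounds, then for every $w$,
\begin{equation}\label{split}
b(M^w)\le3\alpha'R^2+\E\max_{p,w'}S_{p,w'}.
\end{equation}

Now choose all labels independently and uniformly, and fix $Z$. The words $p_{<r}$ and $w_{<r}$ that occur in $S_{p,w}$ are all distinct. The indices in its terms are therefore independent and uniform on $\mathbb Z_Q$. Since $e^t\le1+2t$ on $[0,1]$,
\[
\E_\sigma\exp(S_{p,w}/Z^*)\le\exp\Big(2R\sum_r\overline Z_r/Z^*\Big).
\]
There are $Q^{2R}$ pairs $(p,w)$, so Jensen's inequality gives
\[
\E_\sigma\max_{p,w}S_{p,w}\le2R\sum_r\overline Z_r+2RZ^*\log Q .
\]
The mean of the right side over $Z$ is at most $2\alpha'R^2+4\alpha'R^2\log Q$. By Fubini's theorem, there is a deterministic choice of labels for which the last term of \eqref{split} obeys this bound. This proves (3).
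\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Apply Lemma \ref{block} with $R_l=2^l$ and $Q_l=\lceil R_l^{\alpha-1}\rceil$, for $l\ge1$. Divide the positive integers into consecutive blocks of lengths $R_l^2Q_l$. Give block $l$ the norm of the lemma, and let $\|\cdot\|$ be the maximum of the block norms. This norm satisfies (A2) and depends only on $\alpha$. Let $N_l$ be the last index of block $l$. Up to constant factors,
\[
N_l\asymp2^{l(\alpha+1)},\qquad Q_l\asymp2^{l(\alpha-1)}\asymp N_l^{\ka}.
\]

Fix $\kappa<\kappa_1<\kappa_2<\ka$. Let the $X_j$ be i.i.d.\ with law $F$. Let $\Lambda$ be independent of them, with $\P(\Lambda=l)$ proportional to $N_l^{-4\alpha-\kappa_1}$. Put $N=N_\Lambda$ and $\F_j=\sigma(\Lambda,X_1,\dots,X_j)$. Then (A1) and (a) hold.

On $\{\Lambda=l\}$, divide the first $R_lQ_l$ claims into $R_l$ consecutive rounds of length $Q_l$. Let $w_r\in\mathbb Z_{Q_l}$ be the position of the first maximal claim of round $r$. Let $A$ be the matrix
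\[
\frac{N_l^4}{K_0R_l^2\log R_l}\,M^w,
\]
placed in the rows of block $l$ and in the first $R_lQ_l$ columns. By property (1), assumption (A3) holds. By property (3), $b(A)\le N^4$. Hence
\[
\E[(1+b(A))^{\alpha+\epsilon}N^{\kappa+\epsilon}]\le K\sum_lN_l^{5\epsilon+\kappa-\kappa_1}<\infty
\]
when $5\epsilon<\kappa_1-\kappa$. So (M$_\kappa$) holds, and with it (M$_0$). Since $A\ne0$, case (i) of Theorem \ref{upper} gives (c).

It remains to prove (b). Choose $\rho<1/\alpha$ with $\rho\ka>\kappa_2/\alpha$. Given $\Lambda=l$, the probability that some round contains no claim above $Q_l^\rho$ is at most $R_l\exp(-Q_l\Fb(Q_l^\rho))$. This tends to $0$, because $Q_l\Fb(Q_l^\rho)$ grows at least like a positive power of $R_l$. By property (2), for large $l$, with conditional probability at least $1/2$,
\[
\|AX\|\ge\frac{N_l^4\,Q_l^\rho}{K_0\log R_l}>x_l:=N_l^{4+\kappa_2/\alpha}.
\]
Consequently, for some $c>0$ and all large $l$,
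\[
\P(\|AX\|>x_l)\ge cN_l^{-4\alpha-\kappa_1}=c\,x_l^{-\beta_0},\qquad\beta_0=\alpha\,\frac{4\alpha+\kappa_1}{4\alpha+\kappa_2}<\alpha .
\]
The ratios $x_{l+1}/x_l$ are bounded, so (b) holds for every $\beta\in(\beta_0,\alpha)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.
\bibitem{Breiman} L. Breiman, On some limit theorems similar to the arc-sin law, \emph{Theory Probab. Appl.} 10 (1965), 323--331.
\bibitem{CV} S. Cox and M. Veraar, Vector-valued decoupling and the Burkholder--Davis--Gundy inequality, \emph{Illinois J. Math.} 55 (2011); arXiv:1107.2218.
\bibitem{Garling} D. J. H. Garling, Random martingale transform inequalities, in \emph{Probability in Banach Spaces 6}, Birkh\"auser, 1990.
\bibitem{HS} H. Hult and G. Samorodnitsky, Tail probabilities for infinite series of regularly varying random vectors, \emph{Bernoulli} 14 (2008), 838--864.
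\bibitem{KMS} T. Kesselheim, M. Molinaro and S. Singla, Supermodular approximation of norms and applications, arXiv:2406.15180 (2024).
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{LLZ} J. Li, Y. Liu and Y. Zhang, Adaptivity gaps for stochastic probing with subadditive functions, 2025.
\bibitem{OC} M. Olvera-Cravioto, Asymptotics for weighted random sums, \emph{Adv. in Appl. Probab.} 44 (2012); arXiv:1102.0301.
\bibitem{RS} A. Rubinstein and S. Singla, Secretary, prophet, and stochastic probing via big-decisions-first, arXiv:2604.00437 (2026).
\bibitem{TW} C. Tillier and O. Wintenberger, Regular variation of a random length sequence of random variables and application to risk assessment, arXiv preprint, June 2016.
\end{thebibliography}
\end{document}
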